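# On the Modular Translatability of Argumentation Semantics: A Characterization by Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Modularity, the requirement that a theory be translated piece by piece, is a classical criterion for comparing nonmonotonic formalisms. We determine what it amounts to in abstract argumentation. Let σ be any semantics for finite frameworks that is invariant under renaming, and let τ be the grounded, complete, stable, preferred or semi-stable semantics. We prove that σ has a polynomial-time, faithful and modular translation into τ if and only if it has a faithful translation into τ computable in quasi-linear time. For the stable target, this holds if and only if σ-extensions can be verified in unambiguous quasi-linear time. Hence the grounded, cf2 and resolution-based grounded semantics have such modular translations into stable semantics. The preferred, semi-stable and stage semantics have them exactly if propositional unsatisfiability is in unambiguous quasi-linear time. Our modules depend on the names of the arguments and grow polynomially with their length. We show that modules of bounded size do not suffice, even for translating grounded into stable semantics.

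## 1. Introduction

A standard way to compare two nonmonotonic formalisms is to ask whether one can be translated into the other piece by piece. Imielinski (1987) and Gottlob (1995) used versions of this requirement, known as modularity, to separate default logic from circumscription and from autoepistemic logic. Janhunen (1999) arranged several logics in a hierarchy by means of polynomial, faithful and modular (PFM) translations. Modularity is valued as a structural criterion, which may distinguish formalisms whose reasoning problems have the same complexity.

Dvořák and Woltran (2011) carried this programme over to the semantics of argumentation frameworks (AFs; Dung, 1995). They call a translation modular if $Tr(F\cup F')=Tr(F)\cup Tr(F')$. Every argument and every attack is then translated in isolation into what we call a *module*, and translated frameworks can be merged or extended without being translated again. Four of their eight translations are modular. The one for grounded semantics is not, since it unrolls a computation whose length depends on the whole framework. None of their negative results concerns modularity, and they leave the cf2 and resolution-based grounded semantics for future work.

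Later research considered translations without resource bounds (Dvořák & Spanring, 2012), local translations (Spanring, 2012), translations between labellings (Gaggl & Mushtaq, 2016), and the sets of extensions a semantics can realize (Dunne, Dvořák, Linsbichler, & Woltran, 2015). These works treat particular semantics. To our knowledge, no criterion for the existence of a modular translation was known.

Our objective is to give such a criterion for *every* source semantics σ on finite AFs that is invariant under renaming. We prove the following.

- For $\tau\in\{grd,com,stb,prf,sem\}$, there is a PFM translation from σ to τ if and only if there is a faithful translation from σ to τ computable in time $N(\log N)^{O(1)}$ (Theorem 1).
- There is a PFM translation from σ to stable semantics if and only if σ-extensions can be verified by an unambiguous machine within this time bound (Theorem 2).

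For these targets, then, modularity is a complexity bound. A semantics may count arguments, decompose the framework recursively, or depend on it globally in any other way. Only the cost of doing so matters.

The difficulty is that a module does not know which other modules will be present, or how many. We design modules whose union, whatever it consists of, contains a programmable network of sufficient size. This network first computes the non-modular translation and then takes on the shape of the result. The modules find each other by applying an explicit disperser to their names.

Two features of the setting should be stressed. We use polynomial time, as Janhunen does, whereas Dvořák and Woltran use logarithmic space. Also, our modules depend on the names of the arguments, as the definition of modularity permits, and they grow with these names. Theorem 4 shows that some growth is unavoidable.

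The paper is organized as follows.

- Section 2 recalls the semantics and locates their verification problems at the level of quasi-linear time.
- Section 3 defines the properties of translations.
- Section 4 gives the construction and the two characterizations.
- Section 5 treats the preferred, semi-stable and stage semantics as sources, and proves unconditional impossibility results for bounded modules.
- Section 6 summarizes the results and lists open questions.

## 2. Argumentation Frameworks

**Definition 1.** An *AF* is a pair $F=(A_F,R_F)$, where $A_F$ is a finite non-empty set of arguments and $R_F\subseteq A_F\times A_F$ is the attack relation. The *range* of $S\subseteq A_F$ consists of $S$ and the arguments it attacks. $S$ *defends* $a$ if it attacks all attackers of $a$, and it is *conflict-free* if it attacks none of its members. A conflict-free set is

- *stable* ($stb$) if its range is $A_F$;
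- *admissible* ($adm$) if it defends all its members;
- *complete* ($com$) if it defends exactly its members;
- *grounded* ($grd$) if it is the least complete set;
- *preferred* ($prf$) if it is a maximal admissible set;
- *semi-stable* ($sem$) if it is admissible and has maximal range among the admissible sets;
- *stage* ($stg$) if it has maximal range among the conflict-free sets.

In general, a *semantics* is any function σ with $\sigma(F)\subseteq 2^{A_F}$ that is invariant under renaming of arguments.

By a *labelling* we mean a complete labelling, that is, a map $\lambda:A_F\to\{0,\frac12,1\}$ with

$$\lambda(a)=1-\max\{\lambda(b)\mid (b,a)\in R_F\}\qquad(\max\emptyset=0).\tag{1}$$

Write $\lambda\sqsubseteq\mu$ if μ agrees with λ wherever λ is not $\frac12$. The map $\lambda\mapsto\lambda^{-1}(1)$ is a bijection from labellings to complete extensions. The grounded, preferred and stable extensions correspond to the least, the maximal and the two-valued labellings. The semi-stable extensions correspond to those with minimal $\lambda^{-1}(\frac12)$, where it suffices to compare preferred labellings (Caminada & Gabbay, 2009).

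By (1), an argument is a NOR gate. We may therefore build circuits from the operations $\min$, $\max$ and $v\mapsto 1-v$ and regard them as acyclic AFs. The values of an acyclic part of an AF are uniquely determined by those of its outside attackers. They depend on them monotonically with respect to $\sqsubseteq$, and are two-valued if these are. An AF has *degree two* if each argument has at most two attackers and at most two targets.

We use a variant of the standard reduction from satisfiability (Dimopoulos & Torres, 1996). Let $C$ be a circuit with inputs $g_1,\dots,g_r$, $r\ge1$. The AF $K(C)$ has mutually attacking arguments $g_i,\bar g_i$ and gates computing

$$ok=\min\big(C(g_1,\dots,g_r),\ \min_i\max(g_i,\bar g_i)\big).$$

It has one more argument $w$, which is attacked by $ok$ and attacks itself and all $g_i,\bar g_i$.

**Lemma 1.** *$K(C)$ has one two-valued labelling for each satisfying assignment of $C$. It has exactly one further labelling, the grounded one, and there $w=\frac12$.*

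*Proof.* Since $w$ attacks itself, $w\neq1$. If $w=0$, then $ok=1$, so the $g_i$ are two-valued and satisfy $C$. Each satisfying assignment extends uniquely in this way. If $w=\frac12$, then (1) forces $g_i=\bar g_i=\frac12$. This determines all gates and gives $ok\le\frac12$, so the equation for $w$ holds. No two-valued labelling lies below this labelling, so it is the grounded one. □

We now turn to complexity. An AF is encoded by the sorted list of its argument names, followed by the sorted list of its attacks as pairs of positions. *Quasi-linear time* means time $N(\log N)^{O(1)}$ on a deterministic multi-tape Turing machine, where $N$ is the input length (Schnorr, 1978). Sorting is possible within this bound.

UQL is the class of problems accepted within the same bound by a nondeterministic machine that has at most one accepting computation on each input. For UQL one may also use random-access machines with logarithmic word length. Indeed, a Turing machine can guess the list of memory accesses and check it by sorting on address and time (Gurevich & Shelah, 1989), which adds no ambiguity.

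The next lemma is a uniform version of the simulation by Pippenger and Fischer (1979). Tape symbols are coded by a fixed number of bits, the blank by ones.

**Lemma 2.** *For every deterministic Turing machine with binary output there are circuits $C_j$ of degree two that map the first $2^j$ input cells to the first $2^j$ output cells after $2^j$ steps. The gates have numbers below $2^j(j+2)^{O(1)}$. The neighbours of a gate, and the correspondence between cells and input or output gates, are computable in time polynomial in $j$.*

*Proof.* We construct a circuit $P_j$ that performs $2^j$ steps. It receives the state and, for each tape, a window of radius $2^{j+1}$ in which the head is marked at distance at most $2^j$ from the centre. $P_0$ has constant size.

$P_{j+1}$ does the following twice. For each tape it chooses a centre in $\{-2^{j+1},0,2^{j+1}\}$ within distance $2^j$ of the head. It passes the subwindows with these centres to a copy of $P_j$ and writes the results back. One sweep over a window finds the centre and a second sweep distributes it. This takes $O(2^j)$ gates of bounded degree, which constant-size replacements bring to degree two.

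A gate of $P_j$ is thus specified by a level $i\le j$, one of $2^{j-i}$ copies, one of $O(2^i)$ positions and one of constantly many types. Its neighbours are found by arithmetic on these data. Fixing the initial state, the head positions and the blank cells gives $C_j$. □

The problem $\mathsf{Ver}_\sigma$ asks, given $F$ and the characteristic vector of a set $S$, whether $S\in\sigma(F)$. We also consider the cf2 semantics (Baroni, Giacomin, & Guida, 2005) and the resolution-based grounded semantics $grd^*$ (Baroni, Dunne, & Giacomin, 2011). For these we need only the characterizations quoted in the next proof.

**Proposition 1.** *$\mathsf{Ver}_\sigma\in\mathrm{UQL}$ for $\sigma\in\{stb,adm,com,grd,\mathit{cf2},grd^*\}$.*

*Proof.* The first four problems are solvable in linear time with random access. For $grd$, one repeatedly deletes an unattacked argument and its targets while maintaining in-degrees. In the other two cases we first check that $S$ is conflict-free.

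*cf2.* Write $F-D$ for the restriction of $F$ to $A_F\setminus D$. Put $D_0=\emptyset$. Let $D_{i+1}$ consist of all $a$ attacked by some $b\in S$ such that $a$ and $b$ are not in a common strongly connected component (SCC) of $F-D_i$. Let $D$ be the union of this increasing sequence. By Gaggl and Woltran (2013), $S\in\mathit{cf2}(F)$ iff $S$ is maximal conflict-free in the AF obtained from $F-D$ by deleting all attacks between different SCCs. So it suffices to find $D$.

Guess $t(a)\in\{1,\dots,|A_F|,\infty\}$ for each $a$, and put $D'_i=\{a\mid t(a)\le i\}$. For an attack $(b,a)$, let $s(b,a)$ be the least $i\ge0$ such that $a,b$ are not in a common SCC of $F-D'_i$, or ∞ if there is none. Tarjan (1983) computes, in quasi-linear time with random access, the tree of SCCs that arise when edges are inserted in a given order. Inserting the attacks in reverse order of deletion gives all values $s(b,a)$ by lowest common ancestor queries. We check that

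$$t(a)=1+\min\{s(b,a)\mid b\in S,\ (b,a)\in R_F\}\qquad(\min\emptyset=\infty)$$

for all $a$. By induction on $i$, this holds iff $D'_i=D_i$ for all $i$. Thus exactly one guess passes.

*Resolution-based grounded.* Consider the graph of mutual attacks between distinct arguments. Call a connected component $C$ of it *tight* if its members receive exactly $2(|C|-1)$ attacks in total. Equivalently, $C$ is a tree of mutual attacks and receives no other attack. These are the minimal relevant components of Baroni, Dunne, and Giacomin (2011). Their recursive characterization (see also Dvořák, Gaggl, Wallner, & Woltran, 2011, Proposition 5) unfolds into the following test.

In each round, let Π be the set of unattacked arguments of the current AF or, if there are none, the union of its tight components. If $\Pi=\emptyset$, stop, and accept iff no member of $S$ remains. Otherwise require that $S\cap\Pi$ be stable in the restriction to Π, and delete Π and all targets of $S\cap\Pi$.

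Guess for each argument the round in which it is deleted, if any, and whether it then belongs to Π. Given the sets Π, the deletions and the stability conditions are checked in one pass over the attacks. To check the sets Π, insert the arguments in reverse order of deletion. Maintain the in-degrees and, by union–find, the components with their sizes and numbers of received attacks. Maintain also the number of unattacked arguments and the number of arguments in tight components. Each claimed Π, including the final empty one, is checked by testing its members and comparing its size with the appropriate number. Only the true run passes. □

Let UNSAT be the set of unsatisfiable formulas in conjunctive normal form.

**Proposition 2.** *For $\sigma\in\{prf,sem,stg\}$, $\mathsf{Ver}_\sigma$ and UNSAT are equivalent under quasi-linear-time many-one reductions.*

*Proof.* Given $F$ and $S$, first check that $S$ is admissible (for $stg$: conflict-free). The sets that violate the maximality condition for $S$ are recognized by a circuit of linear size, which we convert to clausal form.

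Conversely, let φ be a non-empty set of non-empty clauses, viewed as a circuit without constants. $K(\varphi)$ has no unattacked argument, so its grounded extension is empty. By Lemma 1, ∅ is preferred iff it is semi-stable iff φ is unsatisfiable. For $stg$, the reduction of Dvořák and Woltran (2011, Proposition 2) works for clauses of any length and produces linearly many arguments and attacks. All these constructions take quasi-linear time. □

## 3. Properties for Translations

The arguments of a *source AF* are binary strings. A disjoint supply of *auxiliary* names, strings over a larger alphabet, is reserved for translations. A *translation* $Tr$ maps each source AF $F$ to an AF whose arguments are in $A_F$ or auxiliary. Unions and inclusions of AFs are taken componentwise.

**Definition 2.** A translation $Tr$ is

- *polynomial* (*quasi-linear*) if it is computable in polynomial (quasi-linear) time;
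- *modular* if $Tr(F\cup F')=Tr(F)\cup Tr(F')$ for all source AFs $F,F'$;
- *embedding* if every $F$ is an induced subframework of $Tr(F)$;
- *bounded* if there is a constant $c$ such that $Tr(F)$ has at most $c$ arguments whenever $F$ has at most two.

A modular translation is monotone with respect to inclusion. It is determined by its modules, the images of the AFs $(\{a\},\emptyset)$ and $(\{a,b\},\{(a,b)\})$. The modular translations of Dvořák and Woltran (2011) are all bounded. We also adopt their notions of faithfulness.

**Definition 3.** A translation $Tr$ is *faithful for* $\sigma\Rightarrow\tau$ if, for every source AF $F$, the map $E\mapsto E\cap A_F$ is a bijection from $\tau(Tr(F))$ to $\sigma(F)$. It is *weakly faithful* if this holds with $\tau(Tr(F))\setminus\mathcal S$ in place of $\tau(Tr(F))$. Here $\mathcal S$ is a fixed collection of sets of auxiliary arguments, the *remainder sets*. A *PFM translation* is polynomial, faithful and modular.

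## 4. Translations

We first develop the components of the construction, and then assemble them and derive the characterizations.

### 4.1 Building Blocks

The framework to be simulated may be assumed to have degree two. Semi-stable semantics requires care, since new gates can change the comparison of ranges.

**Lemma 3.** *Let $\tau\in\{grd,com,stb,prf,sem\}$. From an AF $H$ one can compute in quasi-linear time an AF $H'$ of degree two, with $A_H\subseteq A_{H'}$, such that $E\mapsto E\cap A_H$ is a bijection from $\tau(H')$ to $\tau(H)$.*

*Proof.* If an argument has more than two targets, distribute its value along a chain of double negations. If it has more than two attackers, collect their maximum along a chain of binary gates. The new arguments form an acyclic part, and eliminating them gives back the equations of $H$. Restriction is therefore a bijection between labellings that preserves and reflects $\sqsubseteq$ and two-valuedness. This settles all cases but $sem$.

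For $sem$, we first normalize $H$. Take a circuit $C$ of linear size with inputs $a,a^\circ$ for $a\in A_H$. It tests whether there is a labelling of $H$ in which the inputs $a$ indicate exactly the value 1 and the inputs $a^\circ$ exactly the value 0. For each $a$, add to $K(C)$ a gate $\max(a,a^\circ)$ that attacks a new self-attacking argument $z_a$.

Since $C$ is satisfiable, Lemma 1 shows that the preferred labellings of this AF correspond bijectively to the labellings λ of $H$. Their arguments of value $\frac12$ are exactly the $z_a$ with $\lambda(a)=\frac12$. Thus the semi-stable extensions correspond. Now insert the chains. No $z_a$ feeds a chain, so all chain arguments are two-valued in every preferred labelling. The comparison of ranges is unchanged. □

Modules communicate through *buses*. A bus is a pair of arguments $\bar\beta,\beta$ with the attack $(\bar\beta,\beta)$, and it is included in every module that uses it. A module *writes* the value of an argument $v$ by adding the attack $(v,\bar\beta)$, and it *reads* β. In a union of modules, β carries the maximum of all values written, or 0 if nothing is written. All other arguments are private, being tagged with the name of their module. Different instances of the devices below use disjoint names.

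The next question is which buses a module should use. We rely on the dispersers of Ta-Shma, Umans, and Zuckerman (2007), which have logarithmic seed length and logarithmic entropy loss, in the following form.

> For all $0\le k\le n$ there are $d=O(\log(n+2))$, $m'\ge k-O(\log(n+2))$ and a map $D_{n,k}:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^{m'}$, computable uniformly in time polynomial in $n$, such that $|D_{n,k}(S\times\{0,1\}^d)|\ge\frac34\,2^{m'}$ for every $S\subseteq\{0,1\}^n$ with $|S|\ge2^k$.

We need a version for strings of mixed lengths. Call a non-empty binary string a *cell*.

**Lemma 4.** *There is a polynomial-time function Γ from binary strings to finite sets of cells with the following property. For all $m\ge0$ and every finite set $S$ of at least $2^m$ strings, $\bigcup_{u\in S}\Gamma(u)$ contains at least three quarters of the cells of length $m+1$.*

*Proof.* Let $|u|=n$. For each $m\le n+1$, put $k=\max(0,\lfloor m-1-2\log_2(n+2)\rfloor)$ and compute $D_{n,k}(u,y)$ for all $y$. Bring the results to length $m+1$, either by truncation or by appending all suffixes of the missing length, and put them into $\Gamma(u)$. Only $O(\log(n+2))$ bits are appended, so the time is polynomial. Neither operation decreases the density of a set of strings.

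Let $|S|\ge2^m$. At least $2^{m-1}$ members of $S$ have length at least $m-1$. Since $\sum_{n\ge0}(n+2)^{-2}<1$, there is an $n\ge m-1$ such that at least $2^{m-1}/(n+2)^2$ members have length $n$. Apply the disperser property to these. □

The next device pairs off two sets of participants that know nothing about each other. Using dispersers at all scales goes back to constructions of superconcentrators (Wigderson & Zuckerman, 1999), and a similar greedy argument is used for on-line matching by Musatov, Romashchenko, and Shen (2011).

A *matcher* has two finite prefix-free sets of strings, its *left* and *right members*, which are treated as disjoint. Each member supplies a two-valued *activity bit*. A *line* from one side to the other has an input at every member of the first side and an output at every member of the second. A *copy* of a value $v$ is an argument that carries either $v$ or $1-v$, the choice being independent of $v$. A *constant* is an argument with a fixed value 0 or 1.

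**Lemma 5.** *Each member of a matcher can be given a circuit, computable in polynomial time from its own string, its side and the list of lines, such that the union of these circuits is acyclic and has the following properties.*

1. *The activity bits alone determine a matching between active left and active right members. It covers all active left members if these do not outnumber the active right members.*
2. *On each line, the output of a member equals the input of its partner, or 0 if it has no partner. This also holds for the value $\frac12$.*
3. *The lines do not influence each other. For fixed activity bits, every argument of a line is a constant or a copy of one input.*

*Proof.* Process the cells by decreasing length, breaking ties lexicographically. A member $u$ *waits* at $c\in\Gamma(u)$ if it is active and was not matched at an earlier cell. If members of both sides wait at $c$, the lexicographically least ones on the two sides are matched at $c$.

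To implement this, $u$ writes its waiting bit to a bus $(c,\text{side},p)$ for every prefix $p$ of $u$. By prefix-freeness, a waiting $u$ is least on its side iff the bus $(c,\text{side},p0)$ carries 0 for every prefix $p1$ of $u$. The other side's bus for the empty prefix tells whether a partner exists. So $u$ can compute the bit $\mu(u,c)$ saying that it is matched at $c$. Its waiting bit depends only on its activity and on its own earlier cells, so the union is acyclic.

Each line has one further bus $\beta_c$ per cell. A sender $u$ writes $\min(\mu(u,c),\text{input})$ to $\beta_c$ for each $c\in\Gamma(u)$. A receiver $v$ outputs $\max_{c\in\Gamma(v)}\min(\mu(v,c),\beta_c)$. In each maximum, all terms but at most one are constantly 0. This gives (2) and (3).

For (1), suppose that the active left members do not outnumber the active right members. We show by downward induction on $m$ that fewer than $2^m$ active left members are unmatched once all cells longer than $m$ are processed. This is clear for large $m$. Suppose it holds for $m+1$ and fails for $m$. Then at least $2^m$ active members on each side are still unmatched after the cells of length $m+1$. By Lemma 4, these two sets have at least $2^m$ cells of length $m+1$ in common. A pair was matched at each of them. Hence at least $2^{m+1}$ active left members were unmatched before the cells of length $m+1$, a contradiction. The case $m=0$ gives (1). □

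Next, let $U$ be a finite prefix-free set of $n$ strings, called *sites*, and let $k$ be a parameter. The *rank* of a site is its position in lexicographic order, counted from 0.

The sites can count themselves. For a string $p$, the number $n(p)$ of sites with prefix $p$, capped at $2^{2k+2}$, is kept in binary on $2k+3$ buses. A site $u$ writes $n(u)=1$. For every proper prefix $p$ of $u$, it reads $n(p0)$ and $n(p1)$ and writes their capped sum as $n(p)$. All writers agree, and unused prefixes read as 0. If $n<2^{2k+2}$, a site can compute from these buses $n$, its own rank, and the intervals of ranks belonging to $p0$ and $p1$ for each of its proper prefixes $p$.

Give each site $B$ *slots*, and call the pairs $(u,s)\in U\times\{0,\dots,B-1\}$ *nodes*. Let $H$ be an AF of degree two on the nodes. Number the attacks leaving each node, and those entering each node, by 1 and 2. The *description of $H$ at $u$* is a bit string whose length depends only on $k$ and $B$. For each slot $s$ and each $i\in\{1,2\}$, it states whether $(u,s)$ has an $i$-th outgoing attack. If so, it gives the rank and slot of the target and the number of the attack at the target. The all-zero string describes the absence of attacks.

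**Lemma 6.** *Each site $u$ can be given an AF, computable from $u,k,B$ in time polynomial in $|u|+k+B$, that contains the nodes of $u$ and reads a description at $u$. The union of these AFs, called a* board*, has the following property. Suppose that $n<2^{2k+2}$ and that the description bits describe $H$. Then restriction to the nodes is a bijection from the solutions of (1) on the board to the labellings of $H$, and every argument of the board is a constant or a copy of a node. If all description bits are 0, this holds without the bound on $n$.*

*Proof.* We use a separate router for each tuple $(s,i,s',i')$. It handles the attacks that leave slot $s$ with number $i$ and enter slot $s'$ with number $i'$. Each site is the origin of at most one of these attacks and the destination of at most one. Such an attack is represented by a *packet*, which consists of a presence flag, the rank of the destination, and the value of the attacking node.

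Site $u$ has registers $0,\dots,|u|$, and register 0 holds its own packet, if any. For every string $p$ and bit $b$ there is a matcher, with enough lines from left to right to carry a packet.

- Its left members are the sites with proper prefix $p$. Such a site is active iff its register $|p|$ holds a packet whose destination has prefix $pb$. It decides this from the rank.
- Its right members are the sites with prefix $pb$, and all are active. Their outputs form their registers $|p|+1$.

Each site $u$ takes part in $O(|u|)$ matchers per router, so its circuit can be built in polynomial time.

We claim that the registers numbered $t$ hold exactly the packets whose destination has length at least $t$. Each is held once, at a site sharing its first $t$ bits with the destination. This is clear for $t=0$. Suppose it holds for $t$, and consider a packet held by $u$ whose destination has prefix $pb$, where $|p|=t$. By prefix-freeness $p$ is a proper prefix of $u$, so $u$ is an active left member of the matcher for $pb$. Destinations are distinct, so the active left members do not outnumber the right members. Lemma 5 gives the claim for $t+1$.

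By prefix-freeness again, the last register of a site $v$ holds exactly the packet destined for $v$, if there is one. Let the value field of this register attack the node $(v,s')$. If there is no packet, this field is 0.

Every cycle of the board passes through a node, and the flags, ranks and activity bits do not depend on the nodes. Any assignment to the nodes therefore determines all other arguments, each as a constant or a copy of a node. The remaining equations, those of the nodes, are exactly the equations of $H$. If all description bits are 0, no left member is ever active, and the counts are irrelevant. □

### 4.2 From Quasi-Linear to Modular Translations

It is convenient to work with arbitrary finite non-empty sets $X$ of binary strings, called *items*. Let $\langle x\rangle$ be the prefix-free code obtained by doubling each bit of $x$ and appending 01. We encode $X$ by concatenating these codes in lexicographic order, and write $N$ for the total length.

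Fix a quasi-linear-time function $T$ that maps each $X$ to an AF $T(X)$ of degree two with $X\subseteq A_{T(X)}$. We define a module $M(x)$ for each string $x$ and put $M(X)=\bigcup_{x\in X}M(x)$. Each step below specifies a part of the modules and states what it does in the union. We freely use that a polynomial-time computation on a fixed number of bits has a circuit constructible in polynomial time.

**Translation 1.** *Step 1: choosing a scale.* The sites of $x$ are the strings $\langle x\rangle1^i0$ for $1\le i\le 2|x|+2$. The $i$-th site *carries* the $i$-th bit of $\langle x\rangle$. The sites of all strings form a prefix-free set. Let $U_k$ be the set of sites of those $x\in X$ with $|x|\ge k$.

For each $k\le|x|$, the sites of $x$ take part in counting $U_k$ with parameter $k$. They write the truth value of $|U_k|\ge2^k$ to a bus $f_k$ and compute $e_k=\min(f_k,1-f_{k+1})$. The sizes $|U_k|$ are non-increasing, $U_0$ is non-empty, and $U_k$ is eventually empty. Hence $e_k=1$ for exactly one value $k=\kappa$.

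Put $n=|U_\kappa|$. We have $|U_{\kappa+1}|<2^{\kappa+1}$. There are at most $2^\kappa$ items of length κ and fewer than $2^\kappa$ shorter ones. Therefore

$$2^\kappa\le n<(2\kappa+4)2^\kappa\le2^{2\kappa+2},\qquad N\le(2\kappa+1)\,n.\tag{2}$$

*Step 2: representing short items.* For every $\ell\ge0$ there is a matcher. Its left members are the items of length ℓ, all active. Its right members are the sites of longer items. A site of $x$ is active iff $e_k=1$ for some $k$ with $\ell<k\le|x|$. Each left member sends a 1 followed by its own ℓ bits. There is also one line in the opposite direction, used in Step 5.

By Lemma 5 and (2), every item of length $\ell<\kappa$ is matched with a site in $U_\kappa$, its *proxy*. No other item is matched.

The *record* of a site at scale $k$ consists of the bit it carries, the $\ell+1$ bits it receives for each $\ell<k$, and a separator symbol. Let $I$ be the concatenation, by rank, of the records of $U_\kappa$ at scale κ. The carried bits spell out the codes of the items of length at least κ. So $I$ determines κ, $n$, $X$ and the ranks of the proxies.

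*Step 3: the program.* Let $P$ be a Turing machine that, on input $I$, computes $T(X)$ and places its arguments on distinct nodes of $U_\kappa$ as follows.

- An item $x$ with $|x|\ge\kappa$ goes to slot 0 of its first site.
- An item of length $\ell<\kappa$ goes to slot $\ell+1$ of its proxy.
- The other arguments go to slots above κ.

By (2), $B_2(\kappa)$ slots per site suffice, for a fixed polynomial $B_2$. Let $H_2$ be the resulting AF, in which unused nodes are isolated. The machine outputs the descriptions of $H_2$ in order of rank. It runs in time $n(\kappa+2)^{O(1)}$. By (2), this is at most $2^{j(\kappa)}$, where $j(k)=k+c\lceil\log_2(k+2)\rceil$ for a sufficiently large constant $c$.

*Step 4: running the program.* Let $C_{j(\kappa)}$ be the circuit for $P$ from Lemma 2. Its input gates are unattacked and thus initially represent blanks. Define an acyclic AF $H_1$ of degree two on the nodes of $U_\kappa$ as follows.

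- Gate number $g$ goes to slot $\lfloor g/n\rfloor$ of the site of rank $g\bmod n$.
- Each site has a further unattacked node for every bit in the code of its record. If this bit is 0, the node attacks the corresponding input gate.
- Each site has a further node for every bit of its description of $H_2$. This node is attacked by the corresponding output gate, and so holds the complement of that bit.

By (2), $B_1(\kappa)$ slots per site suffice, for a fixed polynomial $B_1$. By Lemma 2, the description of $H_1$ at a site is computable in time polynomial in κ from κ, $n$, the rank of the site and its record.

For every $k\le|x|$, each site of $x$ contains a circuit for this computation with $k$ in place of κ. It also contains its parts of two boards on $U_k$, with $B_1(k)$ and $B_2(k)$ slots. The circuit supplies the description for the first board. The nodes of the third kind above supply, after negation, the description for the second board. Every description bit is combined with $e_k$ by $\min$ before it is read. Thus the boards of scale κ realize $H_1$ and $H_2$, and all other boards receive the all-zero description.

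*Step 5: output.* The argument $x$ is the readable argument of a bus of its own, which nobody reads. For every $k\le|x|$, the module of $x$ writes $\min(e_k,v_k)$ to it, where $v_k$ is slot 0 of the first site of $x$ on the second board of scale $k$. It also writes the output of its backward line from Step 2.

A site $u$ of an item $y$ feeds the backward line for $\ell<|y|$ with $\max_{\ell<k\le|y|}\min(e_k,v'_k)$, where $v'_k$ is the node $(u,\ell+1)$ on the second board of scale $k$. ◇

The module of $x$ is prepared for all scales up to $|x|$, and the union selects one. The proxies are needed because a short item has a small module, which cannot hold addresses for a much larger union.

**Lemma 7.** *$M(x)$ is computable from $x$ in polynomial time, and the members of $X$ attack nothing in $M(X)$. For every $X$ and every $\tau\in\{grd,com,stb,prf,sem\}$, there is a bijection $E\mapsto E^*$ from $\tau(T(X))$ to $\tau(M(X))$ with $E^*\cap X=E\cap X$.*

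*Proof.* The module has $2|x|+2$ sites, each of length $O(|x|+1)$, and it serves $|x|+1$ scales. It takes part in polynomially many counters, matchers and boards, with parameters polynomial in $|x|$. Its part of each depends only on $x$. Lemmas 5 and 6 give the time bound, and Step 5 shows that $x$ attacks nothing.

Divide $M(X)$ into four layers:

1. the counters, the matchers of Step 2 with their forward lines, and the circuits that describe the first boards;
2. the first boards and the gates that pass on their results;
3. the second boards;
4. the backward lines and the gates and buses of Step 5.

No attack leads to an earlier layer, so we can solve (1) layer by layer. Layer 1 is acyclic and has a unique, two-valued solution. Since $H_1$ is acyclic, Lemma 6 shows that the same holds for layer 2, which thus supplies the description of $H_2$ at scale κ. By Lemma 6 again, the solutions of layer 3 correspond bijectively to the labellings of $H_2$, and hence to those of $T(X)$. Isolated nodes and boards of other scales contribute only constants. Layer 4 is acyclic and gives each $x\in X$ the value of the node on which $P$ placed it.

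We obtain a bijection between the labellings of $T(X)$ and those of $M(X)$ that preserves the values on $X$. Every argument of $M(X)$ is a constant or a copy of a fixed argument of $T(X)$, and every argument of $T(X)$ has a copy. The bijection therefore preserves and reflects $\sqsubseteq$, two-valuedness, and inclusion between the sets of arguments of value $\frac12$. These determine all five semantics. □

**Theorem 1.** *Let σ be any semantics and let $\tau\in\{grd,com,stb,prf,sem\}$. The following are equivalent.*

1. *There is a PFM translation for $\sigma\Rightarrow\tau$.*
2. *There is a quasi-linear faithful translation for $\sigma\Rightarrow\tau$.*

*Proof.* (1)⇒(2). Let $Tr$ be a PFM translation. Given $F$, replace its argument names by consecutive binary numerals, and call the result $F'$. Each module of $F'$ is computable in polylogarithmic time. By modularity, sorting and merging these modules gives $Tr(F')$ in quasi-linear time. Finally restore the original names. The result is faithful, since σ and τ are invariant under renaming.

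(2)⇒(1). Let $Tr$ be quasi-linear and faithful. Represent $F$ by the set of items

$$X_F=\{0a\mid a\in A_F\}\cup\{1\langle a\rangle b\mid(a,b)\in R_F\}.$$

Then $X_{F\cup F'}=X_F\cup X_{F'}$. To compute $T(X_F)$, compute $Tr(F)$ and rename each source argument $a$ to $0a$. Add every missing member of $X_F$ as an argument attacked by a new unattacked argument, and apply Lemma 3. For sets $X$ not of the form $X_F$, put $T(X)=(X,\emptyset)$. This function takes quasi-linear time.

Let $M$ be given by Translation 1. In $M(X_F)$, rename each item $0a$ back to $a$ and give the other items fixed auxiliary names. The resulting translation is modular by construction. It is polynomial and faithful by Lemmas 3 and 7. □

### 4.3 Translations into Stable Semantics

For the stable target, condition (2) of Theorem 1 can be expressed without reference to translations. To reach the other targets from there, we use a modular variant of Translation 4 of Dvořák and Woltran (2011).

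**Translation 2.** For an AF $G$, the AF $Hub(G)$ has new arguments $h$, $w$, and $v'$ for $v\in A_G$. Its attacks are

$$R_G\cup\{(h,w),(w,w)\}\cup\{(w,v),(v,v'),(v',v'),(v',h)\mid v\in A_G\}\cup\{(u,v')\mid(u,v)\in R_G\}.$$

This translation is polynomial, modular and embedding. The argument $h$ expresses that the chosen set has full range.

**Lemma 8.** *The non-empty admissible sets of $Hub(G)$ are the sets $E\cup\{h\}$ with $E\in stb(G)$, and all of them are stable.*

*Proof.* The listed sets are clearly stable. Conversely, an admissible set lies in $A_G\cup\{h\}$. If it meets $A_G$, it must attack $w$. So every non-empty admissible set contains $h$. To defend $h$ it must attack every $v'$, which means that its part in $A_G$ has full range in $G$. □

**Theorem 2.** *For every semantics σ, the following are equivalent.*

1. *$\mathsf{Ver}_\sigma\in\mathrm{UQL}$.*
2. *There is a PFM translation for $\sigma\Rightarrow stb$.*
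3. *For every $\tau\in\{adm,com,prf,sem,stg\}$, there is a polynomial, modular and weakly faithful translation for $\sigma\Rightarrow\tau$ with a single remainder set.*
4. *For some $\tau\in\{stb,adm,com\}$, there is a polynomial, modular and weakly faithful translation for $\sigma\Rightarrow\tau$ with finitely many remainder sets.*

*If these conditions hold and all σ-extensions are conflict-free, the translations in (2) and (3) can be chosen to be embedding.*

*Proof.* (1)⇒(2). Pad the nondeterministic choices with zeros to a quasi-linear length that depends only on the size of $F$. This gives a deterministic quasi-linear verifier for triples $(F,S,y)$. It accepts exactly one $y$ if $S\in\sigma(F)$, and none otherwise. By Lemma 2 we can construct, in quasi-linear time, a circuit $C$ for this verifier with $F$ fixed. Name the input for "$a\in S$" by $a$. By Lemma 1, $F\mapsto K(C)$ is faithful for $\sigma\Rightarrow stb$. Now apply Theorem 1.

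(2)⇒(3). For $\tau\ne stg$, compose with $Hub$ and take the remainder set ∅. Lemma 8 gives weak faithfulness. For $stg$, compose with Translation 3 of Dvořák and Woltran (2011), which adds an argument $t$ in mutual conflict with all others. The result has the stable extension $\{t\}$, so its stage extensions are its stable extensions. These are the old ones and the remainder set $\{t\}$.

(3)⇒(4) is immediate.

(4)⇒(1). Given $F$ and $S$, pass to short names and compute the translated AF in quasi-linear time, as in the proof of Theorem 1. Guess a set $E$ of its arguments whose source arguments are exactly those in $S$. Check that $E$ is a τ-extension and not a remainder set. By weak faithfulness, exactly one guess passes if $S\in\sigma(F)$, and none otherwise.

For the last assertion, take the translation $Tr$ into stable semantics obtained from Translation 1, and replace $Tr(F)$ by $Tr(F)\cup F$. This preserves modularity. The result is embedding, since source arguments attack nothing in $Tr(F)$. In both AFs, a stable extension restricts to a stable extension of the auxiliary part. Conversely, a stable extension of the auxiliary part leaves a set $S$ of source arguments unattacked. By faithfulness $S\in\sigma(F)$, so $S$ is conflict-free in $F$. In both AFs, adding $S$ is therefore the unique way to obtain a stable extension. The two compositions used for (3) are embedding as well. □

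Together with Proposition 1, this gives the following.

**Corollary 1.** *For $\sigma\in\{grd,adm,com,\mathit{cf2},grd^*\}$, there is an embedding PFM translation for $\sigma\Rightarrow stb$.*

## 5. Negative Results

Dvořák and Woltran (2011, Theorem 10) exclude efficient faithful translations from the preferred, semi-stable and stage semantics to stable semantics, unless $\Sigma_2^P=\mathrm{NP}$. In view of Gottlob's theorem, one might hope that adding modularity removes the need for such an assumption. We can identify exactly which assumption remains.

**Theorem 3.** *For each $\sigma\in\{prf,sem,stg\}$, there is a PFM translation for $\sigma\Rightarrow stb$ if and only if $\mathrm{UNSAT}\in\mathrm{UQL}$.*

*Proof.* UQL is closed under quasi-linear-time many-one reductions. Combine Theorem 2 and Proposition 2. □

Such a translation would thus imply $\mathrm{NP}=\mathrm{coNP}$. On the other hand, a proof that none exists would show that satisfiability has no deterministic quasi-linear algorithm, even with random access.

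For bounded modules, unconditional results are possible. They are in the spirit of Spanring's (2012) study of local translations. We remove the influence of names by a Ramsey argument, as do Naor and Stockmeyer (1995). We then use a cut-and-paste argument of the kind familiar from locally checkable proofs (Göös & Suomela, 2016).

**Lemma 9.** *Let $Tr$ be bounded with constant $c$. For distinct names $a,b$, let $V_{ab}$ be the set of arguments of $Tr((\{a,b\},\{a,b\}^2))$. For every $m$ there is a set of $m$ names such that at most $cm$ arguments belong to $V_{ab}$ for more than one pair $\{a,b\}$ from this set.*

*Proof.* Enumerate the names. For $a<b$, list $V_{ab}$ as $v_1(a,b),\dots,v_c(a,b)$, allowing repetitions. Colour each set of four names by the equalities that hold among the entries of its six lists. By Ramsey's theorem there is an infinite set of names on which the truth of $v_i(a,b)=v_j(a',b')$ depends only on $i$, $j$ and the order type of $(a,b,a',b')$. Identify this set with $\mathbb N$, and choose $m$ even numbers.

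Suppose that $v_i(a,b)=v_j(a',b')$ for two different chosen pairs. If $b\notin\{a',b'\}$, replacing $b$ by $b+1$ preserves the order type. Hence $v_i(a,b)=v_i(a,b+1)$, and by homogeneity $v_i$ depends only on its first argument. Otherwise $a\notin\{a',b'\}$, and in the same way $v_i$ depends only on its second argument. In either case $v_i$ takes at most $m$ values on the chosen pairs. □

**Theorem 4.** *There is no bounded, modular and weakly faithful translation for $\sigma\Rightarrow\tau$ if*

- *$\sigma\in\{grd,sem,stg\}$ and $\tau\in\{stb,adm,com,prf\}$, or*
- *$\sigma=prf$ and $\tau\in\{stb,adm,com\}$.*

*Proof.* Let π and ρ be linear orders on $\{1,\dots,n\}$, $n\ge2$. The *core* has arguments $p_i,q_i,r_i$ and $t$. Its attacks are $(p_i,q_i)$, $(p_i,r_i)$ and $(q_i,t)$ for all $i$, together with

$$(q_i,p_j)\ \text{ for } i<_\pi j,\qquad (r_i,p_j)\ \text{ for } i<_\rho j.$$

If $\pi=\rho$, the core is acyclic, and its only complete extension is $\{p_1,\dots,p_n,t\}$. If $\pi\ne\rho$, choose $i<_\pi j$ with $j<_\rho i$. Then $\{q_i,r_j\}$ is admissible and attacks $t$. The core has no odd directed cycle, so this set extends to a stable extension (Dung, 1995).

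We define an AF $F_{\pi\rho}$ with a distinguished argument $s$, depending on σ.

- For $grd$, take the core and let $s=t$. Then $s$ is in the grounded extension iff $\pi=\rho$.
- For $sem$ and $stg$, let $t$ attack itself, and add $s$ in mutual conflict with all $p_i,q_i,r_i$. The only conflict-free set containing $s$ is $\{s\}$. It is admissible, and its range misses only $t$. So $s$ lies in a σ-extension iff there is no stable extension, that is, iff $\pi=\rho$.
- For $prf$, let $t$ attack all core arguments including itself, and add an isolated argument $s$. An admissible set that meets the core must contain some $q_i$. So $\{s\}$ is the only preferred extension if $\pi=\rho$, and it is not preferred otherwise.

Suppose that $Tr$ is a translation as in the statement, and choose the names by Lemma 9. Let $Q_\rho$ consist of the arguments $r_i,p_i$ and the attacks that depend on ρ. Let $P_\pi$ consist of all arguments and all other attacks. Then $Tr(F_{\pi\rho})=Tr(P_\pi)\cup Tr(Q_\rho)$, and we call these two AFs its *sides*.

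Each $Q_\rho$ is contained in the union of the AFs $(\{a,b\},\{a,b\}^2)$ over the pairs $\{r_i,p_j\}$ with $i\ne j$. Each $P_\pi$ is contained in the corresponding union over all other pairs. By modularity and Lemma 9, there is a set $W$ of $O(n)$ arguments, independent of π and ρ, that contains every argument common to the two sides. We add the source arguments to $W$.

For each π, choose a τ-extension $E_\pi$ of $Tr(F_{\pi\pi})$ that contains $s$. Its *trace* records for every $v\in W$ whether $v\in E_\pi$. For each side, it also records

- whether $v$ belongs to that side,
- whether $E_\pi$ attacks $v$ by an attack of that side, and
- whether all attackers of $v$ on that side are attacked by $E_\pi$ in the whole AF.

There are $2^{O(n)}$ traces and $n!$ orders. For large $n$, two orders $\pi\ne\rho$ therefore have the same trace.

In $Tr(F_{\pi\rho})$, let $E$ agree with $E_\pi$ on the first side and with $E_\rho$ on the second. This is consistent, since the traces agree. Consider an argument of the first side. By the recorded data, it is attacked by $E$ iff it was attacked by $E_\pi$. The same holds on the second side with $E_\rho$. Using this and the last item of the trace, the corresponding statements hold for being defended.

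Stability, admissibility and completeness are conditions on whether each single argument is contained, attacked and defended. So $E$ has each of these properties that $E_\pi$ and $E_\rho$ both have. Moreover, $E$ has the same source arguments as $E_\pi$.

If $\tau\ne prf$, then $E$ is a τ-extension. It contains $s$, so it is not a remainder set. Thus $F_{\pi\rho}$ has a σ-extension containing $s$, which equals $\{s\}$ if $\sigma=prf$. This contradicts $\pi\neq\rho$. If $\tau=prf$, then $\sigma\ne prf$, and we reach the same contradiction by extending the admissible set $E$ to a preferred one. □

In particular, no modular faithful translation for $grd\Rightarrow stb$ is bounded, although a polynomial one exists by Corollary 1.

## 6. Conclusion

We have characterized the existence of PFM translations from an arbitrary semantics into the grounded, complete, stable, preferred and semi-stable semantics. They exist exactly when quasi-linear faithful translations do. For the stable target, the question reduces to the complexity of verification, so a new semantics can be treated by giving an algorithm. Table 1 collects the consequences for this target.

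| Source | PFM translation | Bounded, modular and faithful translation |
|---|---|---|
| $adm$, $com$ | yes | yes (Dvořák & Woltran, 2011) |
| $grd$ | yes | no |
| cf2, $grd^*$ | yes | not studied here |
| $prf$, $sem$, $stg$ | iff UNSAT ∈ UQL | no |
| arbitrary σ | iff $\mathsf{Ver}_\sigma$ ∈ UQL | not characterized |

Table 1: Modular translations into stable semantics.

Translation 1 uses nothing about its input except that it is a set of strings. It is therefore also available for other source formalisms whose theories are combined by union, such as logic programs or frameworks with collective or recursive attacks.

Several questions remain. Theorem 1 does not cover the admissible and stage semantics as targets, for which we have only Theorem 2. We have not shown that the modules can be computed in logarithmic space. For our construction, this would require dispersers with the same parameters within that bound. Finally, the polynomials in the construction are large, and it would be useful to know the least possible module size for particular semantics such as cf2.

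## References

Baroni, P., Dunne, P. E., & Giacomin, M. (2011). On the resolution-based family of abstract argumentation semantics and its grounded instance. *Artificial Intelligence, 175*.

Baroni, P., Giacomin, M., & Guida, G. (2005). SCC-recursiveness: A general schema for argumentation semantics. *Artificial Intelligence, 168*.

Caminada, M., & Gabbay, D. M. (2009). A logical account of formal argumentation. *Studia Logica, 93*.

Dimopoulos, Y., & Torres, A. (1996). Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science, 170*.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence, 77*.

Dunne, P. E., Dvořák, W., Linsbichler, T., & Woltran, S. (2015). Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence, 228*.

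Dvořák, W., Gaggl, S. A., Wallner, J., & Woltran, S. (2011). Making use of advances in answer-set programming for abstract argumentation systems. arXiv:1108.4942.

Dvořák, W., & Spanring, C. (2012). Comparing the expressiveness of argumentation semantics. In *Proc. COMMA 2012*.

Dvořák, W., & Woltran, S. (2011). On the intertranslatability of argumentation semantics. *Journal of Artificial Intelligence Research, 41*. arXiv:1401.3895.

Gaggl, S. A., & Mushtaq, U. (2016). Intertranslatability of labeling-based argumentation semantics. In *Proc. SUM 2016*.

Gaggl, S. A., & Woltran, S. (2013). The cf2 argumentation semantics revisited. *Journal of Logic and Computation, 23*.

Göös, M., & Suomela, J. (2016). Locally checkable proofs in distributed computing. *Theory of Computing, 12*.

Gottlob, G. (1995). Translating default logic into standard autoepistemic logic. *Journal of the ACM, 42*.

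Gurevich, Y., & Shelah, S. (1989). Nearly linear time. In *Logic at Botik '89*.

Imielinski, T. (1987). Results on translating defaults to circumscription. *Artificial Intelligence, 32*.

Janhunen, T. (1999). On the intertranslatability of non-monotonic logics. *Annals of Mathematics and Artificial Intelligence, 27*.

Musatov, D., Romashchenko, A., & Shen, A. (2011). Variations on Muchnik's conditional complexity theorem. *Theory of Computing Systems, 49*.

Naor, M., & Stockmeyer, L. (1995). What can be computed locally? *SIAM Journal on Computing, 24*.

Pippenger, N., & Fischer, M. J. (1979). Relations among complexity measures. *Journal of the ACM, 26*.

Schnorr, C. P. (1978). Satisfiability is quasilinear complete in NQL. *Journal of the ACM, 25*.

Spanring, C. (2012). *Intertranslatability results for abstract argumentation semantics*. Diploma thesis, University of Vienna.

Tarjan, R. E. (1983). An improved algorithm for hierarchical clustering using strong components. *Information Processing Letters, 17*.

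Ta-Shma, A., Umans, C., & Zuckerman, D. (2007). Lossless condensers, unbalanced expanders, and extractors. *Combinatorica, 27*.

Wigderson, A., & Zuckerman, D. (1999). Expanders that beat the eigenvalue bound: Explicit construction and applications. *Combinatorica, 19*.
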